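# Stabilization Control for Linear Continuous-time Mean-field Systems with Singular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stabilization and infinite horizon linear quadratic (LQ) control for mean-field Itô systems with constant coefficients, random initial states and positive semi-definite weights. For a singular control weight, we show that the known criterion in terms of a coupled algebraic Riccati equation (ARE) can fail in both directions, even under exact observability. We replace that equation by a reduced coupled ARE, in which certain state components act as additional inputs. If the system has no zero of marginal growth rate, it is mean square stabilizable if and only if the reduced ARE has a solution that is positive definite on the remaining components. An exponential shift gives a criterion without this hypothesis. For every stabilizable system, the reduced ARE gives the infimum of the cost over stabilizing controls, and we determine when this infimum is attained for all initial states. A second reduced ARE, constructed by linear algebra alone, decides whether every initial state admits a finite cost and gives the infimum without a stability constraint. No regular condition is imposed.

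**Index Terms:** Mean-field systems, singular control, Riccati equation, stabilization.

## I. Introduction

This paper is concerned with the stabilization of linear mean-field systems when some control directions carry no cost. Mean-field LQ control was developed by Yong [2] on a finite horizon and by Huang, Li and Yong [3] on an infinite horizon; see also [4]. Qi and Zhang [1, Theorem 3] stated that, under exact detectability, mean square stabilizability is equivalent to the existence of a unique positive semi-definite solution of a coupled ARE. Their statement allows singular control weights, and their ARE includes a range constraint called the regular condition. Section IV shows that for singular weights neither implication holds in general.

Later work does not close this gap. Li, Qi and Zhang [11] treated indefinite weights for systems without mean-field terms. They assumed exact detectability and a kernel condition that prevents the singular inputs from acting on the system. Sun, Yuan and Zuo recently characterized mean-field stabilizability [5] and the maximal stabilizable subspace of an Itô system [6], but their criteria do not concern a prescribed singular cost.

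For Itô systems already known to be stabilizable, the optimal value can be obtained from a linear matrix inequality (LMI) [7]–[9]. Optimal controls exist exactly when a generalized ARE has a stabilizing solution [8], [10]. These results supply no Riccati equation for the case where that ARE is unsolvable. Degenerate stochastic problems on a finite horizon are studied in [12], [13].

For deterministic systems, singular problems were reduced to regular ones by Hautus and Silverman [14], Willems, Kitapçi and Silverman [15], and Geerts [16]; see also [17]. We obtain such a reduction for mean-field systems with state- and control-dependent noise. For arbitrary positive semi-definite weights, it gives the following results.

- Theorem 2 characterizes stabilizability by a reduced ARE, without detectability or the regular condition. The equation is shifted if a zero of marginal growth rate is present. For stabilizable systems, the theorem also gives the optimal value and nearly optimal constant stabilizing gains.
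- Theorem 3 solves the problem without a stability constraint. If all zeros are stable, stabilizability is equivalent to the existence of a unique positive semi-definite solution of the reduced ARE.
- Theorem 4 determines, for stabilizable systems, when optimal stabilizing controls exist. Corollary 1 then gives a corrected form of the theorem of [1].

Several ideas are borrowed. Treating a state component as an input goes back to Goh [18]. Our fast and slow subspaces are modelled on the strongly reachable and weakly unobservable subspaces of [14], [15]. Their successive removal is a form of facial reduction [19], which Waki and Sebe [20] related to invariant zeros in deterministic $H_\infty$ control. The additional difficulty here is that a cost-free input may inject noise. Whether it can be used with high gain depends on which states have already been removed, so the two kinds of reduction must alternate.

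Section II develops the reduction for a single Itô system, and Section III applies it to mean-field systems. Section IV gives examples and Section V concludes. The proofs are in the Appendices.

**Notation.** A prime denotes the transpose and $\dagger$ the Moore–Penrose inverse. For a subspace $N$ of a Euclidean space $\mathcal X$, the map $\pi:\mathcal X\to N^\perp$ is the orthogonal projection, so that $\pi'$ is the inclusion. Sums over $k$ run from $1$ to $d$. Conditions on a zero-dimensional space hold vacuously.

## II. Reduction of Singular Itô Systems

### A. Fast and Slow Subspaces

A *system* $\Sigma=(\Gamma,F,G_1,\dots,G_d,H)$ consists of linear maps $\Gamma,F,G_k:\mathcal W\to\mathcal X$ between Euclidean spaces, with $\Gamma$ onto, and a linear map $H$ on $\mathcal W$. It represents

$$x_t=\Gamma w_t,\qquad dx_t=Fw_t\,dt+\sum_kG_kw_t\,dW^k_t,$$

with running cost $|Hw_t|^2$. The standard case is $w=(x,u)$ and $\Gamma=[I\ \ 0]$. Define

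$$\begin{aligned}
\mathcal A(Z)&=FZ\Gamma'+\Gamma ZF'+\textstyle\sum_kG_kZG_k',\\
\mathcal A^*(P)&=\Gamma'PF+F'P\Gamma+\textstyle\sum_kG_k'PG_k,\\
L(P)&=\mathcal A^*(P)+H'H .
\end{aligned}$$

The *quotient* $\Sigma/N$ is $(\pi\Gamma,\pi F,\pi G_1,\dots,\pi G_d,H)$. The space $\mathcal W$ is unchanged, so the state components in $N$ become inputs. The matrix $L$ of the quotient at $\hat P$ equals $L(\pi'\hat P\pi)$.

A *gain* is a right inverse $K$ of $\Gamma$. It is *stabilizing* if the second moment operator $X\mapsto\mathcal A(KXK')$ is Hurwitz. We call $\Sigma$ *stabilizable* if it has such a gain.

We use the stochastic Lyapunov theorem [21]. It states that $K$ is stabilizing if and only if $\mathcal A(KXK')<0$ for some $X>0$, and if and only if $K'\mathcal A^*(P)K<0$ for some $P>0$. In that case the map $P\mapsto-K'\mathcal A^*(P)K$ has an inverse that preserves positive semi-definiteness. Hence, for stabilizing $K$,

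$$K'L(P)K\le0\le K'L(\tilde P)K\quad\Longrightarrow\quad\tilde P\le P. \tag{1}$$

We call $P\ge0$ a *Riccati solution with gain $K$* if $L(P)\ge0$ and $L(P)K=0$. We call $(P,K)$ a *strict pair* if $P>0$, $K$ is a gain and $K'L(P)K<0$. A gain is stabilizing exactly when it belongs to a strict pair.

A *trajectory* is a locally integrable function $Z_t\ge0$ such that $X_t=\Gamma Z_t\Gamma'$ is locally absolutely continuous and $\dot X_t\ge\mathcal A(Z_t)$ a.e. A trajectory of $\Sigma$ is also a trajectory of every quotient.

**Definition 1.** Let $\mathcal W_0=\ker\Gamma\cap\ker H\cap\bigcap_k\ker G_k$, let $V\subset\mathcal X$ be a subspace, and let $\lambda\in\mathbb R$.

1. $V$ is *fast* if $0\ne V\subset F\mathcal W_0$.
2. $V$ is *output-nulling* if some linear map $K_V:V\to\mathcal W$ satisfies
$$\Gamma K_V=\mathrm{id}_V,\quad HK_V=0,\quad FK_VV\subset V,\quad G_kK_VV\subset V\ \text{ for all }k.$$
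3. $V\neq0$ is *$\lambda$-slow* if such a $K_V$ also satisfies $\mathcal A(K_VXK_V')\le\lambda X$ for some $X>0$ on $V$.
4. $\Sigma$ is *$\lambda$-reduced* if it has no fast subspace and no $\lambda$-slow subspace.
5. A *$\lambda$-chain* is a sequence $0=N_0\subset\dots\subset N_r$, with $r\geq0$, in which each $N_{j+1}\cap N_j^\perp$ is fast or $\lambda$-slow for $\Sigma/N_j$. It is *maximal* if $\Sigma/N_r$ is $\lambda$-reduced.

Every chain extends to a maximal one, of length at most $\dim\mathcal X$. Chains depend on $H$ only through $\ker H$, and they remain chains when $\ker H$ or $\lambda$ increases. Every nonzero output-nulling subspace is $\lambda$-slow for large $\lambda$.

**Lemma 1.**

1. The following are equivalent:
   - (a) $\Sigma$ is stabilizable;
   - (b) for every $a\in\mathcal X$, some trajectory satisfies $X_0=aa'$ and $X_t\to0$;
   - (c) no nonzero $Y\ge0$ satisfies $\mathcal A^*(Y)\ge0$.

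   In particular, quotients of stabilizable systems are stabilizable.
2. If $P\ge0$ and $K'L(P)K=0$ for a gain $K$, then $\ker P$ is output-nulling, with $K_V=K|_{\ker P}$.

**Lemma 2.**

1. If $\Sigma$ is $\lambda$-reduced, then $L(Y)\ge\nu\,\Gamma'Y\Gamma$ for some $Y>0$ and some $\nu>\lambda$.
2. A $0$-reduced system is stabilizable if and only if it has a Riccati solution $P>0$. This solution is the greatest symmetric solution of $L(P)\ge0$, so it is unique. Every gain $K$ with $L(P)K=0$ is stabilizing.

Both lemmas are proved in Appendix A.

### B. The Reduction Theorem

**Theorem 1.**

1. All maximal $\lambda$-chains of $\Sigma$ end at the same subspace $N(\lambda)$. The map $\lambda\mapsto N(\lambda)$ is a nondecreasing, right-continuous step function. Its final value $N(\infty)$ is obtained by factoring out fast or nonzero output-nulling subspaces, in any order, until none remains.
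2. If $\Sigma$ is stabilizable, then $L(P)\ge0$ has a greatest symmetric solution $P^+$, and
$$\ker P^+=N(0),\qquad P^+=\pi'\hat P\pi,$$
where $\hat P$ is the positive definite Riccati solution of $\Sigma/N(0)$. Moreover, $\Sigma$ has strict pairs $(P,K)$ with $P$ arbitrarily close to $P^+$.

The proof is in Appendix B.

**Remark 1.** The existence of $P^+$ is familiar from [7]–[9]. The new information is its kernel and the equation it satisfies.

The subspace $N(\infty)$ requires only linear algebra. The largest output-nulling subspace is the limit, reached in at most $\dim\mathcal X$ steps, of

$$V_0=\mathcal X,\qquad V_{j+1}=\Gamma\{w:\ Hw=0,\ \ \Gamma w,\,Fw,\,G_kw\in V_j\text{ for all }k\}.$$

For finite $\lambda$, a slow subspace is found from the LMI (10) in Appendix A.

The next lemma transfers controllers from a quotient back to the original system. A *time-varying strict pair* consists of smooth matrices $P_t>0$ and smooth gains $K_t$ such that $\dot P_t+K_t'L(P_t)K_t<0$ for all $t\ge0$.

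**Lemma 3.** Let $N$ be the end of a $\lambda$-chain.

1. If $\lambda<0$ and $(\hat P,\hat K)$ is a strict pair of $\Sigma/N$, then $\Sigma$ has strict pairs $(P,K)$ with $P$ arbitrarily close to $\pi'\hat P\pi$.
2. Let $\lambda$ be arbitrary, let $(\hat P_t,\hat K_t)$ be a time-varying strict pair of $\Sigma/N$, and let $\eta$ be a positive continuous function. Then $\Sigma$ has a time-varying strict pair with $P_t\le\pi'\hat P_t\pi+\eta(t)I$.

**Lemma 4.** If $\Sigma$ is $\lambda$-reduced for every $\lambda$, there is a constant $c$ such that every trajectory satisfies

$$\operatorname{tr}X_s\le c\int_s^{s+2}\operatorname{tr}(HZ_tH')\,dt,\qquad s\ge0 .$$

Both lemmas are proved in Appendix C.

## III. Infinite Horizon Singular Mean-field Problem

### A. Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and consider

$$\begin{aligned}
dx_t={}&(Ax_t+\bar AEx_t+Bu_t+\bar BEu_t)\,dt\\
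&+\sum_k(C_kx_t+\bar C_kEx_t+D_ku_t+\bar D_kEu_t)\,dW_t^k ,
\end{aligned}\tag{2}$$

where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. As in [1], initial states may be random. Thus $x_0$ ranges over all square integrable $\mathcal F_0$-measurable vectors, and $\mathcal F_0$ carries a scalar random variable $\chi$ with mean $0$ and variance $1$. Allowing only deterministic initial states gives a different notion of stabilizability [5].

A control is *admissible* if it is progressively measurable and $E\int_0^T|u_t|^2dt<\infty$ for every $T$. It is *stabilizing* if, in addition, $E|x_t|^2\to0$.

**Definition 2.** System (2) is *mean square stabilizable* if every $x_0$ admits a stabilizing control.

Put $w_{1,t}=(x_t-Ex_t,\,u_t-Eu_t)$ and $w_{2,t}=(Ex_t,\,Eu_t)$. The cost is

$$J=\lim_{T\to\infty}J_T,\qquad J_T=E\int_0^T\big(w_{1,t}'\Pi_1w_{1,t}+w_{2,t}'\Pi_2w_{2,t}\big)\,dt .$$

**Assumption 1.** $\Pi_1\ge0$ and $\Pi_2\ge0$.

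The setting of [1] is $d=1$, $\Pi_1=\operatorname{diag}(Q,R)$ and $\Pi_2=\operatorname{diag}(Q+\bar Q,R+\bar R)$.

**Problem 1.** Decide whether (2) is mean square stabilizable, and find the infimum of $J$ over stabilizing controls.

**Problem 2.** Decide whether every $x_0$ admits a finite cost, and find the infimum of $J$ over admissible controls.

### B. Solution to Problems 1 and 2

Let $\Gamma=[I_n\ \ 0]$ and

$$\begin{aligned}
F_1&=[A\ \ B],& G_{1k}&=[C_k\ \ D_k],\\
F_2&=[A+\bar A\ \ \ B+\bar B],& G_{2k}&=[C_k+\bar C_k\ \ \ D_k+\bar D_k].
\end{aligned}$$

For $P\ge0$, define the fluctuation system and the mean system by

$$\Sigma_1=\big(\Gamma,F_1,(G_{1k})_k,\Pi_1^{1/2}\big),\qquad
\Sigma_2[P]=\Big(\Gamma,F_2,0,\big(\Pi_2+\textstyle\sum_kG_{2k}'PG_{2k}\big)^{1/2}\Big).$$

Denote their operators $\mathcal A$ by $\mathcal A_1$ and $\mathcal A_2$. Stabilizability of $\Sigma_2[P]$ does not depend on $P$.

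Put $Z_i=E(w_iw_i')$ and $X_i=\Gamma Z_i\Gamma'$. Since $Ew_1=0$ and $w_2$ is deterministic, Itô's formula gives

$$\dot X_1=\mathcal A_1(Z_1)+\sum_kG_{2k}Z_2G_{2k}',\qquad \dot X_2=\mathcal A_2(Z_2). \tag{3}$$

Thus $Z_1$ and $Z_2$ are trajectories of the two systems. For symmetric $P_1,P_2$, set

$$\begin{aligned}
L_1&=\mathcal A_1^*(P_1)+\Pi_1,\\
L_2&=\mathcal A_2^*(P_2)+\Pi_2+\textstyle\sum_kG_{2k}'P_1G_{2k},\\
\mathcal V(x)&=E[(x-Ex)'P_1(x-Ex)]+(Ex)'P_2Ex .
\end{aligned}$$

Then (3) yields

$$J_T+\mathcal V(x_T)-\mathcal V(x_0)=\int_0^T\big[\operatorname{tr}(L_1Z_1)+\operatorname{tr}(L_2Z_2)\big]\,dt. \tag{4}$$

Gains $K_i=\begin{bmatrix}I\\ \mathcal K_i\end{bmatrix}$ of the two systems define the controller

$$u_t=\mathcal K_1(x_t-Ex_t)+\mathcal K_2Ex_t. \tag{5}$$

Let $N_1(\lambda)$ be the subspace of Theorem 1 for $\Sigma_1$. Let $N_2(\lambda)$ be the corresponding subspace for $\Sigma_2[P]$, where $P\ge0$ is any matrix with kernel $N_1(\lambda)$. The choice of $P$ does not affect $\ker H$. Hence the pair $\mathbf N(\lambda)=(N_1(\lambda),N_2(\lambda))$ is determined before any Riccati equation is solved. It is nondecreasing and right-continuous in $\lambda$.

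**Definition 3.** A real number $\lambda$ is a *zero rate* if $\mathbf N(\nu)\ne\mathbf N(\lambda)$ for all $\nu<\lambda$.

There are at most $2n$ zero rates. They play the role that twice the real parts of the invariant zeros play for deterministic systems.

Given subspaces $(N_1,N_2)$, let $T_i$ be the orthogonal projector of $\mathbb R^{n+m}$ onto $N_i\times\mathbb R^m$. The *reduced ARE on $(N_1,N_2)$* is

$$\Gamma L_i\Gamma'-M_i'\Upsilon_i^\dagger M_i=0,\qquad P_iN_i=0,\qquad i=1,2, \tag{6}$$

where

$$\Upsilon_i=T_iL_iT_i,\qquad M_i=T_iL_i\Gamma'.$$

The *regular condition* is $\Upsilon_i\Upsilon_i^\dagger M_i=M_i$ for $i=1,2$. By the *classical ARE* we mean (6) with $N_1=N_2=0$, together with the regular condition. This is the coupled ARE of [1], with $P_1=P$ and $P_2=P+\bar P$.

**Definition 4.** A solution of (6) is *positive semi-definite* if $P_1,P_2\ge0$. It is *proper* if, in addition, $\ker P_i=N_i$ for $i=1,2$.

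**Lemma 5.** Let Assumption 1 hold.

1. System (2) is mean square stabilizable if and only if $\Sigma_1$ and $\Sigma_2$ are stabilizable. If $K_1,K_2$ are stabilizing gains, then (5) makes $E|x_t|^2$ decay exponentially.
2. Let $(N_1,N_2)=\mathbf N(\lambda)$, where $\lambda\le\infty$. The proper solutions of (6) are exactly the pairs $P_i=\pi_i'\hat P_i\pi_i$ such that $\hat P_1$ and $\hat P_2$ are positive definite Riccati solutions of $\Sigma_1/N_1$ and $\Sigma_2[P_1]/N_2$. They satisfy the regular condition automatically, and corresponding gains are
$$\hat K_i=(\Gamma'-\Upsilon_i^\dagger M_i)\pi_i'. \tag{7}$$
3. On $\mathbf N(\infty)$, every positive semi-definite solution of (6) is proper.

The proof is in Appendix D. We can now state the main results.

**Theorem 2.** Let Assumption 1 hold.

1. If (2) is mean square stabilizable, then the reduced ARE on $\mathbf N(0)$ has exactly one proper solution. Conversely, if this equation has a proper solution and $0$ is not a zero rate, then (2) is mean square stabilizable.
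2. With no condition on the zero rates, (2) is mean square stabilizable if and only if, for some $\mu>0$, the reduced ARE on $\mathbf N(-\mu)$ with $A$ replaced by $A+\frac\mu2I$ has a proper solution.
3. If (2) is mean square stabilizable and $(P_1,P_2)$ is the solution in part 1, then
$$\inf_{u\ \text{stabilizing}}J=E[(x_0-Ex_0)'P_1(x_0-Ex_0)]+(Ex_0)'P_2Ex_0=\mathcal V(x_0). \tag{8}$$
For each $\varepsilon>0$, a single exponentially stabilizing controller (5) satisfies $J\le\mathcal V(x_0)+\varepsilon E|x_0|^2$ for all $x_0$.

The proof is in Appendix E.

**Theorem 3.** Let Assumption 1 hold.

1. Every $x_0$ admits a control with $J<\infty$ if and only if the reduced ARE on $\mathbf N(\infty)$ has a positive semi-definite solution. That solution is then unique, and the corresponding $\mathcal V$ satisfies $\inf_{u\ \text{admissible}}J=\mathcal V(x_0)$.
2. Suppose that all zero rates are negative. Then (2) is mean square stabilizable if and only if the reduced ARE on $\mathbf N(\infty)$ has a unique positive semi-definite solution. In that case Problems 1 and 2 have the same infimum.

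The proof is in Appendix F.

**Theorem 4.** Let Assumption 1 hold, let (2) be mean square stabilizable, and let $(P_1,P_2)$ be the proper solution on $\mathbf N(0)$. The following are equivalent.

- (a) The infimum (8) is attained for every $x_0$.
- (b) The number $0$ is not a zero rate, and
$$N_1(0)\text{ and }N_2(0)\text{ are output-nulling for the systems that define them.} \tag{9}$$
- (c) There are stabilizing gains $K_1,K_2$ with $L_1K_1=0$ and $L_2K_2=0$.

In this case $(P_1,P_2)$ solves the classical ARE, and the controller (5) with the gains in (c) is optimal.

**Corollary 1.** Let Assumption 1 hold and let all zero rates be negative. The classical ARE has a positive semi-definite solution if and only if (2) is mean square stabilizable and (9) holds. The solution is then unique.

Both results are proved in Appendix G.

**Remark 2.** Consider the setting of [1] with $R>0$ and $R+\bar R>0$. Then $Hw=0$ forces the control component of $w$ to vanish. It follows that:

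- $N_1(\infty)$ is the largest subspace of $\ker Q$ that is invariant under $A$ and $C$;
- $N_2(\infty)$ is the largest $(A+\bar A)$-invariant subspace of $\ker(Q+\bar Q)$ that $C+\bar C$ maps into $N_1(\infty)$.

Both subspaces are output-nulling. If $x_0-Ex_0\in N_1(\infty)$ and $Ex_0\in N_2(\infty)$, the uncontrolled system has zero output. Exact detectability therefore makes both restricted systems stable, so all zero rates are negative and (9) holds. Exact observability makes both subspaces zero. Thus Theorems 3 and 4 of [1] are recovered for positive definite control weights.

**Remark 3.** Let $\Pi_1,\Pi_2$ be indefinite, and suppose that $L_1,L_2\ge0$ at some symmetric pair $(\tilde P_1,\tilde P_2)$. Following Willems [24], take these two matrices as new weights. By (4), the old and new costs of a stabilizing control differ by the constant $\tilde{\mathcal V}(x_0)$. Theorems 2 and 4, applied to the new weights, therefore solve Problem 1 for the old ones. The kernel condition and the detectability assumption of [11] are not needed.

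## IV. Numerical Examples

**Example 1.** Let $dx_t=u_t\,dt$, with $Q=1$, $R=0$ and no mean-field terms. This system is stabilizable and exactly observable, but the classical ARE reads $1=0$. The necessity assertions of [1, Theorems 3 and 4] therefore fail. Here the whole state space is fast, and Theorem 2 gives the correct infimum, which is $0$.

**Example 2.** Let $x=(\xi_1,\xi_2)$, $Q=\operatorname{diag}(0,1)$ and $R=0$, with no mean-field terms, and let

$$d\xi_1=a\xi_1\,dt,\qquad d\xi_2=-\xi_2\,dt+(\xi_1+u)\,dW .$$

The system is exactly observable, because $u=0$ and $\xi_2\equiv0$ force $\xi_1\equiv0$. For $a\ge0$ it is not stabilizable. Its only zero rate is $2a$.

Let $a=1$. The diagonal entries of the classical ARE give $(P_i)_{22}=\frac12$ and $(P_i)_{11}=0$. Hence $P_1=P_2=\operatorname{diag}(0,\frac12)$ is its unique positive semi-definite solution, and the regular condition holds. The sufficiency assertion of [1, Theorem 3] therefore fails. Theorem 2 gives the right answer, since $\mathbf N(0)=(0,0)$ and this solution is not proper.

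Let $a=0$. Then $N_1(0)=N_2(0)=\operatorname{span}(e_1)$, and the same pair is a proper solution of (6). So the condition on the zero rates in part 1 of Theorem 2 cannot be omitted.

**Example 3.** Let $Q=\bar Q=\operatorname{diag}(1,2,0)$, $R=\bar R=0$, and

$$d\xi_1=\xi_2\,dt+(\xi_2-E\xi_2+Eu)\,dW,\qquad d\xi_2=u\,dt,\qquad d\xi_3=-\xi_3\,dt+u\,dW .$$

The system $\Sigma_1$ has no fast subspace, because $u$ injects noise into $\xi_3$. However, $\operatorname{span}(e_3)$ is $(-2)$-slow, and $\operatorname{span}(e_2)$ becomes fast once it is removed. The only zero rate is $-2$, and

$$N_1(0)=\operatorname{span}(e_2,e_3),\qquad N_2(0)=\operatorname{span}(e_3).$$

With $P_1=\operatorname{diag}(p,0,0)$, the first equation in (6) is $1-p^2/(2+p)=0$. The proper solution is

$$P_1=\begin{bmatrix}2&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}4&2&0\\2&4&0\\0&0&0\end{bmatrix}.$$

Indeed, the quadratic forms of $L_1$ and $L_2$ are $(\xi_1+2\xi_2)^2$ and $2(u+\xi_1+2\xi_2)^2$. Condition (9) fails because $Qe_2\ne0$. By Corollary 1, the classical ARE has no positive semi-definite solution.

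Write $y=x-Ex$ and take

$$u=-g\big(y_2+\tfrac12y_1\big)-E\xi_1-2E\xi_2,\qquad g>0 .$$

The closed-loop Lyapunov equation for $(y_1,y_2)$ has the positive definite solution

$$\begin{bmatrix}2+\frac{2}{3g}&\frac1g\\[2pt] \frac1g&\frac2g+\frac{4}{3g^2}\end{bmatrix}.$$

This controller is therefore stabilizing, and its cost is $\mathcal V(x_0)+O(1/g)$ as $g\to\infty$.

## V. Conclusions

For linear mean-field systems with positive semi-definite weights, removing fast and slow subspaces leads to a reduced coupled ARE that needs no regular condition. Its proper solvability is equivalent to mean square stabilizability when $0$ is not a zero rate, and a shifted equation covers the remaining case. The same construction gives the infimum of the cost with a stability constraint, for stabilizable systems, and without one, whenever all initial states admit a finite cost.

## Appendix A: Proofs of Lemmas 1 and 2

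We begin with a decomposition. For $Z\ge0$, put $X=\Gamma Z\Gamma'$ and $K_Z=Z\Gamma'X^\dagger$. Then $\Gamma K_Z$ is the orthogonal projector onto $\operatorname{im}X$.

The matrix $Z^{1/2}\Gamma'X^\dagger\Gamma Z^{1/2}$ is an orthogonal projector, so $U=Z-K_ZXK_Z'\ge0$. Also $\Gamma U\Gamma'=0$, so $\Gamma U=0$. Therefore

$$\mathcal A(Z)=\mathcal A(K_ZXK_Z')+\sum_kG_kUG_k'\ \ge\ \mathcal A(K_ZXK_Z').$$

*Proof of Lemma 1.* 1) This is the usual LMI duality; compare [7], [9]. A stabilizing gain gives (b). If $Y\ge0$ and $\mathcal A^*(Y)\ge0$, then $\operatorname{tr}(YX_t)$ is nondecreasing along every trajectory. So (b) forces $Y=0$, which proves (c).

Assume (c). The convex cone $\{\mathcal A(Z):Z\ge0\}$ meets the open cone of negative definite matrices, since otherwise a separating functional would violate (c). Choose $Z\ge0$ with $\mathcal A(Z)<0$. If $Xa=0$, then $Z\Gamma'a=0$ and $a'\mathcal A(Z)a\ge0$, so $a=0$. Thus $X>0$, the map $K_Z$ is a gain, and $\mathcal A(K_ZXK_Z')<0$. This proves (a). Finally, property (b) passes to quotients.

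2) For $x\in\ker P$, the identity $x'K'L(P)Kx=0$ gives $HKx=0$ and $PG_kKx=0$. It follows that $0=K'L(P)Kx=PFKx$. ∎

*Proof of Lemma 2.* There is no fast subspace, so all the maps of $\Sigma$ vanish on $\mathcal W_0$. After restricting them to $\mathcal W_0^\perp$, we may assume that $\mathcal W_0=0$.

1) We claim that no nonzero $Z$ satisfies

$$Z\ge0,\qquad HZ=0,\qquad\mathcal A(Z)\le\lambda\,\Gamma Z\Gamma'. \tag{10}$$

Let $Z$ satisfy (10). If $X=0$, then $\Gamma Z=0$ and $\sum_kG_kZG_k'\le0$. Hence $\operatorname{im}Z\subset\mathcal W_0=0$.

If $X\ne0$, put $V=\operatorname{im}X$ and $K=K_Z$. Then $HK=0$ and $\Delta=\lambda X-\mathcal A(KXK')\ge0$. For $a\perp V$,

$$a'\Delta a=-\sum_ka'G_kKXK'G_k'a\le0 .$$

Consequently $XK'G_k'a=0$ and $\Delta a=0$. The latter equation now reads $XK'F'a=0$. Thus $G_kKV\subset V$ and $FKV\subset V$, so $V$ is $\lambda$-slow. This contradiction proves the claim.

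The compact convex set

$$\{\mathcal A(Z)-\lambda\Gamma Z\Gamma':\ Z\ge0,\ HZ=0,\ \operatorname{tr}Z=1\}$$

is therefore disjoint from the negative semi-definite cone. Strict separation gives $Y\ge0$ such that $\mathcal A^*(Y)-\lambda\Gamma'Y\Gamma$ is positive definite on $\ker H$. If $\ker H=0$, any $Y$ has this property.

After a small perturbation we may take $Y>0$. For large $c$ we have $\mathcal A^*(Y)-\lambda\Gamma'Y\Gamma+cH'H>0$. The matrix $Y/c$ proves part 1, with $\nu$ slightly larger than $\lambda$.

2) Take $Y$ and $\nu>0$ from part 1. We first show that

$$P>0,\quad K'L(P)K\le0\quad\Longrightarrow\quad K\text{ is stabilizing}. \tag{11}$$

Choose $s\in(0,1]$ with $sY<P$. Since $L(sY)\ge sL(Y)$, we get $K'\mathcal A^*(P-sY)K\le-s\nu Y<0$. This proves (11). Together with (1), it gives every assertion of part 2 except existence.

For existence we use Kleinman's iteration [22]. If $P>0$, then $L(P)$ is positive definite on $\ker\Gamma$. So there is a unique gain $K(P)$ such that $K(P)x$ minimizes $w'L(P)w$ subject to $\Gamma w=x$. This gain depends continuously on $P$.

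Start from a stabilizing gain $K_0$. Given a stabilizing gain $K_j$, let $P_j$ solve $K_j'L(P_j)K_j=0$. By (1), $P_j\ge Y$. Put $K_{j+1}=K(P_j)$, so that $K_{j+1}'L(P_j)K_{j+1}\le0$. Then $K_{j+1}$ is stabilizing by (11), and $P_{j+1}\le P_j$ by (1).

Hence $P_j\to P\ge Y$, and $K(P)'L(P)K(P)=0$. The minimizing property gives $L(P)\ge0$, and so $L(P)K(P)=0$. ∎

## Appendix B: Proof of Theorem 1

We first prove part 2 with $N(0)$ replaced by the end $N$ of an arbitrary maximal $0$-chain.

*Step 1.* Let $\Sigma$ be stabilizable, $P\ge0$ and $L(P)\ge0$. We show that $PV=0$ for every fast or $0$-slow subspace $V$.

For $w\in\mathcal W_0$ we have $w'L(P)w=0$, so $0=L(P)w=\Gamma'PFw$. Since $\Gamma'$ is injective, $PFw=0$. This settles the fast case.

In the slow case,

$$\operatorname{tr}\big(K_V'L(P)K_VX\big)=\operatorname{tr}\big(P\mathcal A(K_VXK_V')\big)\le0 .$$

Hence $L(P)K_V=0$, that is, $\mathcal A^*(P)K_V=0$. Let $\Theta$ be the orthogonal projector onto $V$, and put

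$$Y=P\Theta(\Theta P\Theta)^\dagger\Theta P\ge0 .$$

Since $\operatorname{im}(\Theta P)=\operatorname{im}(\Theta P\Theta)$, we have $(P-Y)V=0$. For the same reason, $x-\Theta(\Theta P\Theta)^\dagger\Theta Px\in\ker Y$ for every $x$. Thus $\mathcal X=V+\ker Y$.

The maps $\Gamma K_V$, $FK_V$ and $G_kK_V$ take values in $V$, so $\mathcal A^*(Y)K_V=\mathcal A^*(P)K_V=0$. Every $w\in\mathcal W$ can be written as $K_Vv+\tilde w$, with $v\in V$ and $Y\Gamma\tilde w=0$. Then

$$w'\mathcal A^*(Y)w=\sum_k(G_k\tilde w)'YG_k\tilde w\ge0 .$$

Lemma 1 gives $Y=0$, and therefore $PV=0$.

All quotients of $\Sigma$ are stabilizable. Induction along the chain now gives $PN=0$.

*Step 2.* Replace $H'H$ by $H'H+\varepsilon I$. The new system is $0$-reduced, so Lemma 2 gives a Riccati solution $P_\varepsilon>0$ with a gain $K_\varepsilon$. Since $K_\varepsilon'L(P_\varepsilon)K_\varepsilon=-\varepsilon K_\varepsilon'K_\varepsilon$, this is a strict pair of $\Sigma$.

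The matrix $P_\varepsilon$ is the greatest solution of $L(P)+\varepsilon I\ge0$. As $\varepsilon\downarrow0$, it therefore decreases to the greatest solution $P^+\ge0$ of $L(P)\ge0$.

By Step 1, $P^+=\pi'\hat P\pi$ for some $\hat P$. Every solution of the LMI of $\Sigma/N$ lifts to a solution of the LMI of $\Sigma$, so $\hat P$ is the greatest solution for $\Sigma/N$. By Lemma 2, it is the positive definite Riccati solution of that system. In particular, $\ker P^+=N$.

*Step 3.* For arbitrary $\Sigma$ and $\lambda$, define a system on $\mathcal W\times\mathcal X$ by

$$\begin{aligned}
\tilde\Gamma(w,a)&=\Gamma w,&\tilde F(w,a)&=Fw-\tfrac\lambda2\Gamma w+a,\\
\tilde G_k(w,a)&=G_kw,&\tilde H(w,a)&=(Hw,a).
\end{aligned}$$

It is stabilized by any gain of $\Sigma$ together with $a=-gx$, for large $g$. Since $\tilde H(w,a)=0$ forces $a=0$, its $0$-chains are exactly the $\lambda$-chains of $\Sigma$. By Step 2, all maximal ones end at the kernel of the same matrix. Thus $N(\lambda)$ is well defined.

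A $\lambda$-chain extends to a maximal chain for any larger parameter, which gives monotonicity. Next, apply part 1 of Lemma 2 to $\Sigma/N(\lambda)$. A $\rho$-slow subspace of that quotient would satisfy

$$\nu\operatorname{tr}(YX)\le\operatorname{tr}\big(Y\mathcal A(K_VXK_V')\big)\le\rho\operatorname{tr}(YX),$$

so $\rho\geq\nu$. Hence $N(\rho)=N(\lambda)$ for $\lambda\le\rho<\nu$, which is right-continuity. Finally, the procedure in part 1 produces a sequence that is a maximal $\lambda$-chain for all large $\lambda$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By induction it suffices to treat $N=V$, where $V$ is fast or $\lambda$-slow. We prove both parts together. Choose auxiliary data as follows.

- If $V$ is slow, take $K_V$ from Definition 1 and $U=0$. Choose $Y>0$ on $V$, extended by zero, and $\beta\ge0$ such that $K_V'\mathcal A^*(Y)K_V<\beta Y$ on $V$. If $\lambda<0$, the Lyapunov theorem lets us take $\beta=0$.
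- If $V$ is fast, take linear maps $K_V:V\to\mathcal W$ and $U:V\to\mathcal W_0$ with $\Gamma K_V=FU=\mathrm{id}_V$. Put $Y=\mathrm{id}_V$ and $\beta=0$.

The map $\Lambda_t=I-\Gamma\hat K_t\pi$ is a projection onto $V$. So $y=\pi x$ and $v=\Lambda_tx$ are coordinates on $\mathcal X$. For $\delta_t>0$ and $g_t\ge0$, define

$$P_t=\pi'\hat P_t\pi+\delta_t\Lambda_t'Y\Lambda_t,\qquad K_t=\hat K_t\pi+(K_V-g_tU)\Lambda_t. \tag{12}$$

Then $P_t>0$ and $\Gamma K_t=I$. Let $q_t=x'(\dot P_t+K_t'L(P_t)K_t)x$, and let $-a_t(y)$ be the corresponding negative definite form for the quotient pair. When $g_t=0$,

$$q_t=-a_t(y)+\dot\delta_t\,v'Yv+\delta_tb_t(y,v)+c_t(y,v).$$

Here $b_t$ is the quadratic form of $\frac{d}{dt}(\Lambda_t'Y\Lambda_t)+K_t'\mathcal A^*(\Lambda_t'Y\Lambda_t)K_t$. The form $c_t$ collects the terms of $L(\pi'\hat P_t\pi)$ that involve $K_Vv$, so $c_t(y,0)=0$. Both forms are continuous in $t$ and independent of $\delta$. We require $\dot\delta_t\le-\beta\delta_t$.

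*Slow case.* Here $L(\pi'\hat P_t\pi)K_V=0$, so $c_t=0$. Also $b_t(0,v)=v'K_V'\mathcal A^*(Y)K_Vv$. Therefore

$$q_t\le-a_t(y)+\delta_t\big[b_t(y,v)-\beta v'Yv\big],$$

and the bracket is negative definite on $\{y=0\}$. By a Schur complement, $q_t$ is negative definite whenever $\delta_t$ is small enough.

*Fast case.* For small $\delta_t$, the form $q_t$ with $g_t=0$ is negative definite on $\{v=0\}$. Since $L(P_t)Uv=\Gamma'P_tv$ and $\Gamma U=0$, introducing $g_t$ adds exactly $-2g_t\delta_t|v|^2$ to $q_t$. Thus $q_t$ is negative definite for large $g_t$.

In part 1 all data are constant and $\beta=0$. We take $\delta$ constant and small, and then $g$ constant and large.

In part 2, the smallness requirements on $\delta_t$, including $\delta_t\Lambda_t'Y\Lambda_t\le\eta(t)I$, are uniform on compact intervals. A smooth positive function that decreases fast enough meets them and satisfies $\dot\delta_t\le-\beta\delta_t$. The required lower bound on $g_t$ is then locally bounded, so $g_t$ can be chosen smooth. ∎

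*Proof of Lemma 4.* By part 1 of Lemma 2 and scaling, for every $\lambda$ there are $c$ and $Y$ with

$$I\le Y\le cI,\qquad\mathcal A^*(Y)+cH'H\ge\lambda\,\Gamma'Y\Gamma. \tag{13}$$

These conditions persist when $c$ increases. By the Tarski–Seidenberg theorem, the infimum of the feasible $c$ is a semialgebraic function of $\lambda$. A real semialgebraic function on a half-line is bounded by a power of its argument near infinity [23, Proposition 2.6.1]. Hence there is an integer $p\ge1$ such that (13) is feasible with $c=\lambda^p$ for all large $\lambda$.

Along a trajectory, (13) gives

$$\frac d{dt}\operatorname{tr}(YX_t)\ge\lambda\operatorname{tr}(YX_t)-\lambda^p\operatorname{tr}(HZ_tH').$$

Put $f(t)=\operatorname{tr}X_t$ and $\mathcal J=\int_s^{s+2}\operatorname{tr}(HZ_tH')\,dt$. Integrating, for $s\le t<t+h\le s+2$ we obtain

$$f(t)\le\lambda^pe^{-\lambda h}f(t+h)+\lambda^p\mathcal J .$$

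Take $\lambda_j=4^j\lambda_0$, $t_0=s$ and $t_{j+1}=t_j+\lambda_j^{-1/2}$. Choose $\lambda_0\ge1$ so large that the last inequality applies to every $\lambda_j$ and that $\lambda_j^pe^{-\sqrt{\lambda_j}}\le\theta:=4^{-p}/2$ for all $j$. Then $t_j\le s+2$, and iteration gives

$$f(s)\le\theta^jf(t_j)+\lambda_0^p\mathcal J\sum_{l<j}2^{-l}.$$

The function $f$ is bounded on $[s,s+2]$. Letting $j\to\infty$ gives $f(s)\le2\lambda_0^p\mathcal J$. ∎

## Appendix D: Proof of Lemma 5

1) Suppose that (2) is mean square stabilizable. The initial states $\chi a$ and $a$ give $X_1(0)=aa'$ and $X_2(0)=aa'$, respectively. By (3) and Lemma 1, both systems are stabilizable.

Conversely, let $K_1,K_2$ be stabilizing. Under (5), equation (3) is a block triangular linear equation for $(X_1,X_2)$ with Hurwitz diagonal blocks. Hence $E|x_t|^2=\operatorname{tr}X_1+\operatorname{tr}X_2$ decays exponentially.

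2) We drop the index $i$. First let $N$ be any subspace, with $P=\pi'\hat P\pi\ge0$. We have $\operatorname{im}T=\ker(\pi\Gamma)$, and on this space

$$w'Lw=|Hw|^2+\sum_k(G_kw)'PG_kw. \tag{14}$$

In particular, $\Upsilon\ge0$. Put $\tilde K=\Gamma'-\Upsilon^\dagger M$. Since $\operatorname{im}\Upsilon^\dagger\subset\operatorname{im}T$, the map $\hat K=\tilde K\pi'$ is a gain of the quotient. Direct calculation gives

$$\tilde K'L\tilde K=\Gamma L\Gamma'-M'\Upsilon^\dagger M,\qquad TL\tilde K=M-\Upsilon\Upsilon^\dagger M. \tag{15}$$

Suppose that (6) and the regular condition hold. Since $\mathcal W=\operatorname{im}\hat K+\operatorname{im}T$, equations (14) and (15) give $L\hat K=0$ and $L\ge0$.

Conversely, suppose that $L\ge0$ and $LK=0$ for a gain $K$ of the quotient. The inequality $L\geq0$ implies the regular condition. It also implies that $x'(\Gamma L\Gamma'-M'\Upsilon^\dagger M)x$ is the minimum of $w'Lw$ over $\Gamma'x+\operatorname{im}T$. This affine space contains $K\pi x$, so the minimum is zero.

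Thus, on any pair of subspaces, the positive semi-definite solutions of (6) that satisfy the regular condition correspond exactly to the Riccati solutions of the quotients.

It remains to show that a proper solution on $\mathbf N(\lambda)$ satisfies the regular condition. Let $w\in\operatorname{im}T$ with $\Upsilon w=0$. By (14), $Hw=0$ and $G_kw\in\ker P=N$. The quotient has no fast subspace, so $Fw\in N$. Hence $Lw=0$ and $M'w=0$. Since $M'$ also vanishes on $\ker T$, we have $\ker\Upsilon\subset\ker M'$. This is the regular condition.

3) By (15), equation (6) alone gives $\hat K'L\hat K=0$. By part 2 of Lemma 1, $\ker\hat P_1$ is output-nulling for $\Sigma_1/N_1(\infty)$, so it is zero. Then $\ker P_1=N_1(\infty)$, and the same argument applies to $\hat P_2$. ∎

## Appendix E: Proof of Theorem 2

1) *Necessity.* By Lemma 5, both systems are stabilizable. Theorem 1, applied to $\Sigma_1$, gives $P_1$ with kernel $N_1(0)$. Applied next to $\Sigma_2[P_1]$, it gives $P_2$ with kernel $N_2(0)$. By Lemma 5, this pair is a proper solution. Uniqueness follows from Lemmas 5 and 2, first for $P_1$ and then for $P_2$.

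*Sufficiency.* By Lemmas 5 and 2, a proper solution makes both quotients stabilizable, so they have strict pairs. Since $0$ is not a zero rate, $\mathbf N(0)=\mathbf N(\lambda)$ for some $\lambda<0$. Thus $N_1(0)$ and $N_2(0)$ are the ends of $\lambda$-chains of $\Sigma_1$ and $\Sigma_2[P_1]$. Part 1 of Lemma 3 shows that both systems are stabilizable, and Lemma 5 completes the argument.

2) The shift adds $\frac\mu2\Gamma$ to $F_1$ and to $F_2$. It turns $(-\mu)$-chains into $0$-chains, and conversely. If (2) is stabilizable, its stabilizing gains remain stabilizing for small $\mu$. Part 1, applied to the shifted system, then gives a proper solution.

Conversely, a proper solution gives stabilizing gains for the shifted quotients. These gains also stabilize the unshifted quotients. Part 1 of Lemma 3 applies with $\lambda=-\mu$.

3) We have $L_1,L_2\ge0$, and $\mathcal V(x_T)\to0$ for every stabilizing control. So (4) gives $J\ge\mathcal V(x_0)$.

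For the opposite bound, Theorem 1 gives a strict pair $(\tilde P_2,K_2)$ of $\Sigma_2[P_1]$ with $\tilde P_2\le P_2+\varepsilon I$. It also gives strict pairs $(\tilde P_1,K_1)$ of $\Sigma_1$ with $\tilde P_1$ arbitrarily close to $P_1$. Choose one such that $\tilde P_1\le P_1+\varepsilon I$ and $(\tilde P_2,K_2)$ is still a strict pair of $\Sigma_2[\tilde P_1]$.

The resulting controller (5) is exponentially stabilizing. Identity (4) for $(\tilde P_1,\tilde P_2)$ gives

$$J\le\tilde{\mathcal V}(x_0)\le\mathcal V(x_0)+\varepsilon E|x_0|^2 .$$

This proves (8). ∎

## Appendix F: Proof of Theorem 3

Write $N_i=N_i(\infty)$.

1) *Necessity.* Lemma 4 applies to $\Sigma_1/N_1$. Hence $\pi_1X_1(t)\pi_1'\to0$ for every control of finite cost. Taking $x_0=\chi a$ and using Lemma 1, we see that $\Sigma_1/N_1$ is stabilizable. Lemma 2 gives its Riccati solution $\hat P_1>0$. Put

$$P_1=\pi_1'\hat P_1\pi_1,\qquad h_t=\sum_k(G_{2k}w_{2,t})'P_1G_{2k}w_{2,t}.$$

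By (3) and $L_1\ge0$,

$$\frac d{dt}\operatorname{tr}(P_1X_1)\ge h_t-\operatorname{tr}(\Pi_1Z_1).$$

For a control of finite cost, $\operatorname{tr}(P_1X_1)\to0$, and therefore $\int_0^\infty h_t\,dt<\infty$. Thus $Z_2$ has finite cost as a trajectory of $\Sigma_2[P_1]/N_2$. Lemma 4 gives $\pi_2X_2(t)\pi_2'\to0$.

Taking deterministic initial states and using Lemmas 1 and 2 again, we obtain a Riccati solution $\hat P_2>0$ of this quotient. By Lemma 5, $(P_1,P_2)$ solves (6).

We have also shown that $\mathcal V(x_T)\to0$ whenever $J<\infty$. So (4) gives $J\ge\mathcal V(x_0)$ for every admissible control.

*Sufficiency.* Let $(P_1,P_2)$ be a positive semi-definite solution. It is proper by Lemma 5. By Lemma 2, it is unique and the gains (7) stabilize the quotients.

Fix $x_0$ and $\varepsilon>0$. Adding a small multiple of a Lyapunov matrix for $\hat K_i$ to $\hat P_i$ gives a strict pair whose matrix is at most $(1+\varepsilon)\hat P_i$.

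By part 2 of Lemma 3, $\Sigma_2[P_1]$ has a time-varying strict pair $(S_{2,t},K_{2,t})$ with $S_{2,t}\le(1+\varepsilon)P_2+\varepsilon I$. This gain and $Ex_0$ determine a continuous function $w_{2,t}$, and

$$\int_0^\infty\big(w_{2,t}'\Pi_2w_{2,t}+h_t\big)\,dt\le(Ex_0)'S_{2,0}Ex_0 .$$

Now set

$$\eta(t)=\frac{\varepsilon e^{-t}}{1+\sum_k|G_{2k}w_{2,t}|^2}.$$

The same lemma gives a time-varying strict pair $(S_{1,t},K_{1,t})$ of $\Sigma_1$ with $S_{1,t}\le(1+\varepsilon)P_1+\eta(t)I$. The controller (5) with these locally bounded gains is admissible. By (3),

$$\frac d{dt}\operatorname{tr}(S_{1,t}X_1)+\operatorname{tr}(\Pi_1Z_1)\le(1+\varepsilon)h_t+\varepsilon e^{-t}.$$

Integrating and adding the cost of the mean, we get

$$J\le\operatorname{tr}\big(S_{1,0}X_1(0)\big)+(1+\varepsilon)(Ex_0)'S_{2,0}Ex_0+\varepsilon\le\mathcal V(x_0)+O(\varepsilon).$$

Every $x_0$ therefore admits a finite cost. The lower bound proved above then shows that the infimum is $\mathcal V(x_0)$.

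2) If all zero rates are negative, then $\mathbf N(0)=\mathbf N(\infty)$ and $0$ is not a zero rate. The assertion follows from part 1, Theorem 2, and part 3 of Lemma 5. ∎

## Appendix G: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Write $N_i=N_i(0)$ and $\Sigma_2=\Sigma_2[P_1]$.

(c)⇒(a). By (4), the controller (5) has cost $\mathcal V(x_0)$. Moreover, each $P_i$ is a Riccati solution of $\Sigma_i$. By Appendix D, the pair solves the classical ARE.

(a)⇒(c). For an optimal control, (4) gives $\operatorname{im}Z_i(t)\subset\ker L_i$ a.e. By continuity, $\operatorname{im}X_i(0)\subset\Gamma\ker L_i$. Taking $x_0=\chi a$ or $x_0=a$ shows that $\Gamma$ maps $\ker L_i$ onto $\mathbb R^n$.

The restriction of $\Sigma_i$ to $\ker L_i$ is therefore a system, and it satisfies condition (b) of Lemma 1. Hence it has a stabilizing gain, which proves (c).

(c)⇒(b). By part 2 of Lemma 1, $N_i=\ker P_i$ is output-nulling under $K_i$. The restriction of the closed loop to $N_i$ is stable. So, for some $\lambda<0$, each $N_i$ is zero or $\lambda$-slow. It follows first that $N_1(\lambda)=N_1$ and then that $N_2(\lambda)=N_2$. Thus $0$ is not a zero rate.

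(b)⇒(c). We drop the index. Let $\Sigma_N$ be the restriction of $\Sigma$ to

$$\mathcal W_N=\{w:\ Hw=0,\ \ \Gamma w,\,Fw,\,G_kw\in N\text{ for all }k\}.$$

By (9), this is a system with state space $N$.

Take a $\lambda$-chain of $\Sigma$ that ends at $N$, with $\lambda<0$. The vectors of $\mathcal W$ that realize its fast and slow steps lie in $\mathcal W_N$. It is therefore a $\lambda$-chain of $\Sigma_N$, with zero-dimensional final quotient. By Lemma 3, $\Sigma_N$ has a stabilizing gain $K_N$. Since $PN=0$, we have $LK_N=0$.

With $\hat K$ from (7), put

$$K=\hat K\pi+K_N(I-\Gamma\hat K\pi).$$

Then $LK=0$. If $N=0$, then $K=\hat K$ is stabilizing. Otherwise $K_N$ makes $N$ slow with a negative rate, and $K$ is the gain (12) for this subspace. The proof of Lemma 3 shows that it is stabilizing. ∎

*Proof of Corollary 1.* If (2) is stabilizable and (9) holds, Theorem 4 gives a positive semi-definite solution of the classical ARE.

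Conversely, let $(\tilde P_1,\tilde P_2)$ be such a solution. By Appendix D, $\tilde L_i\ge0$ and $\tilde L_iK_i=0$ for some gains $K_i$. By (4), the controller (5) has $J\le\tilde{\mathcal V}(x_0)<\infty$. Theorem 3 then shows that (2) is stabilizable. It also shows that the proper solution $(P_1,P_2)$ on $\mathbf N(0)=\mathbf N(\infty)$ satisfies $\mathcal V\le\tilde{\mathcal V}$.

Since $\tilde L_i\ge0$, identity (4) gives $J\ge\tilde{\mathcal V}(x_0)$ for every stabilizing control. By (8), $\tilde{\mathcal V}\le\mathcal V$. Hence $\tilde P_i=P_i$, which proves uniqueness. Part 2 of Lemma 1 gives (9). ∎

## References

[1] Q. Qi and H. Zhang, "Stabilization control for linear continuous-time mean-field systems," arXiv:1608.06475. All statements about [1] refer to the arXiv version.

[2] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations," *SIAM J. Control Optim.*, vol. 51, 2013.

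[3] J. Huang, X. Li and J. Yong, "A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon," *Math. Control Relat. Fields*, vol. 5, 2015.

[4] X. Li, J. Shi and J. Yong, "Mean-field linear-quadratic stochastic differential games in an infinite horizon," *ESAIM Control Optim. Calc. Var.*, vol. 27, 2021.

[5] J. Sun, L. Yuan and X. Zuo, "Stabilizability for mean-field stochastic linear systems," arXiv:2612.42265.

[6] J. Sun, L. Yuan and X. Zuo, "Maximal stabilizable subspace of stochastic linear systems," arXiv:2612.42254.

[7] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] M. Ait Rami, X. Y. Zhou and J. B. Moore, "Well-posedness and attainability of indefinite stochastic linear quadratic control in infinite time horizon," *Syst. Control Lett.*, vol. 41, 2000.

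[9] D. D. Yao, S. Zhang and X. Y. Zhou, "Stochastic linear-quadratic control via semidefinite programming," *SIAM J. Control Optim.*, vol. 40, 2001.

[10] J. Sun and J. Yong, "Stochastic linear quadratic optimal control problems in infinite horizon," *Appl. Math. Optim.*, vol. 78, 2018.

[11] H. Li, Q. Qi and H. Zhang, "Stabilization control for Itô stochastic system with indefinite state and control weight costs," arXiv:1908.07684.

[12] H. Zhang and J. Xu, "On irregular linear quadratic control: Stochastic case," arXiv:1712.08866.

[13] F. Zhang, Z. Yang and Q. Meng, "Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures," arXiv:2612.01354.

[14] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, 1983.

[15] J. C. Willems, A. Kitapçi and L. M. Silverman, "Singular optimal control: A geometric approach," *SIAM J. Control Optim.*, vol. 24, 1986.

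[16] T. Geerts, "All optimal controls for the singular linear-quadratic problem without stability; a new interpretation of the optimal cost," *Linear Algebra Appl.*, vol. 116, 1989.

[17] A. Ferrante and L. Ntogramatzidis, "Continuous-time singular linear-quadratic control: Necessary and sufficient conditions for the existence of regular solutions," arXiv:1404.1667.

[18] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[19] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[20] H. Waki and N. Sebe, "Application of facial reduction to $H_\infty$ state feedback control problem," arXiv:1606.03529.

[21] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[22] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, 1968.

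[23] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[24] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.
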